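# Optimal dependence on the sampling probability in learning structured linear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a stable $n\times n$ transition matrix in a convex set $\mathcal K$, from a trajectory of length $T$ whose entries are observed independently with probability $p$. Ruwanpathirana, Tyagi and Wang showed that bias-corrected least squares has leading error $w/(p^2\sqrt T)$ once $T\gtrsim w^2/p^4$, where $w$ is the Gaussian width of a tangent cone. For the same estimator, we reduce the leading error to $w/(p\sqrt T)$ and the requirement to $T\gtrsim\min\{(w^2+\log n)/p^2,\ w^2/p^3\}$. The exponent $3$ in the dimension-free requirement is sharp. A multiscale version of the estimator has error $O((w+1)/(p\sqrt T))$, with no $\gamma_1$ term and no requirement on $T$. When the noise covariance is unknown and $pT\ge1$, it attains the minimax rate over every convex set of uniform contractions.

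## 1 Introduction

Let the states of a linear dynamical system (LDS) evolve as
$$x_{t+1}=A^*x_t+\eta_{t+1},\qquad t=0,\dots,T-1,\qquad x_0=0,\tag{1.1}$$
where the noise is subgaussian and $A^*\in\mathbb R^{n\times n}$ is unknown. If $A^*$ lies in a known convex set $\mathcal K$, the trajectory length needed to learn it depends on the local geometry of $\mathcal K$ [TE].

**Our setting.** Each entry of each state is seen independently with probability $p$. Ruwanpathirana, Tyagi and Wang [RTW] analyzed a bias-corrected least squares estimator $\widehat A$ in this model. Let $J=\sum_{i\ge0}\|(A^*)^i\|_2$, and let $\gamma_1,\gamma_2$ be Talagrand's functionals of the unit tangent directions of $\mathcal K$ at a point $B$. Their Theorem 1 states that if $T\gtrsim J^4p^{-4}\max\{\gamma_2^2,\log^2(1/\delta)\}$, then with probability at least $1-\delta$,
$$\|\widehat A-A^*\|_F\lesssim\frac{J^3}{p^2}\left(\frac{\gamma_2+\sqrt{\log(1/\delta)}}{\sqrt T}+\frac{\gamma_1}{T}\right)+\frac{J^2}{p}\|A^*-B\|_F.\tag{1.2}$$
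In their subspace simulations the error grows only like $p^{-1.1}$ as $p$ decreases. We show that the correct order is $p^{-1}$.

### 1.1 Our contributions

1. **The same estimator (Theorem 1).** The leading factor $p^{-2}$ in (1.2) becomes $p^{-1}$, and the approximation factor $J^2/p$ becomes $J$. The hypothesis on $T$ is weaker, and $\gamma_1$ can be replaced by an explicit quantity. The result covers all stationary points, and projected gradient descent (PGD).
2. **A limit of that estimator (Proposition 1).** Its objective can be unbounded below for $T$ as large as $c\gamma_2^2/p^3$.
3. **A multiscale estimator (Theorem 2).** Minimizing the same objective over successively finer nets removes the $\gamma_1$ term and the hypothesis on $T$.
4. **Optimality (Theorem 3).** We identify the minimax rate over general convex sets. The effective sample size is $p^2T$.

We do not claim that the powers of $J$ are optimal, or that the multiscale estimator is computationally efficient.

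### 1.2 Related work

**Estimating structured LDSs with missing observations.** The closest work is [RTW], which extends the full-observation results of [TE] using the corrected objective of [LW12, JW]. Dalle and De Castro [DD] obtained upper and lower bounds scaling as $1/(p\sqrt T)$ for row-sparse Gaussian systems, in the $\ell_\infty$ operator norm. That scaling is therefore known under sparsity. We establish it for general convex constraints.

**Masked quadratic forms.** We use Zhou's sparse Hanson–Wright inequality [Z19]. Masked dependent data are treated in [Z24]. Our comparison lemma builds on the decoupling arguments of [RV, KMR], and our bilinear chaining adapts [KMR].

**Other related works.** Local entropy and estimation over nets go back to Le Cam and Birgé. Our multiscale scheme follows the one Neykov [N] used for the Gaussian sequence model, where constrained least squares can be suboptimal [C]. Our deterministic arguments for stationary points and PGD follow [LW15] and [LCL, RTW], respectively.

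## 2 Problem setup and preliminaries

### 2.1 Notation

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle U,V\rangle=\operatorname{Tr}(U^\top V)$. The map $\operatorname{diag}$ zeroes the off-diagonal entries. Balls of matrices are Frobenius balls. A set is $r$-separated if its pairwise Frobenius distances exceed $r$.

For a set $\mathcal S$, put $d_F(\mathcal S)=\sup_{V\in\mathcal S}\|V\|_F$ and $d_2(\mathcal S)=\sup_{V\in\mathcal S}\|V\|_2$. We write $\|X\|_{L_v}=(\mathbb E|X|^v)^{1/v}$, so that $|X|\le e\|X\|_{L_v}$ with probability at least $1-e^{-v}$. Unless stated otherwise, constants depend only on the subgaussian constant $L$ below.

### 2.2 Problem setup and estimators

We allow an unknown noise covariance $Q\succeq I$:
$$x_{t+1}=A^*x_t+Q^{1/2}\eta_{t+1},\qquad x_0=0,\qquad y_t=P_tx_t.$$
The model of [RTW] is the case $Q=I$. The entries of the $\eta_t$ are independent, centered and $L$-subgaussian, with unit variance. The $P_t$ are diagonal with i.i.d. Bernoulli$(p)$ entries, independent of the noise. We observe $(y_t,P_t)_{t=1}^T$, where $T\ge2$, and we know $p\in(0,1]$. The set $\mathcal K\ni A^*$ is closed, convex and not a singleton. Put
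$$N=p^2(T-1),\qquad J=\|Q\|_2^{1/2}\sum_{i\ge0}\|(A^*)^i\|_2<\infty.$$

Let $Z=[y_1\cdots y_{T-1}]$ and $\widetilde Z=[y_2\cdots y_T]$. The estimator of [RTW] minimizes over $\mathcal K$ the function
$$g(A)=\|\widetilde Z-AZ\|_F^2-(1-p)\|A\operatorname{diag}^{1/2}(ZZ^\top)\|_F^2.$$
We call $\widehat A\in\mathcal K$ *stationary* if $\langle\nabla g(\widehat A),A-\widehat A\rangle\ge0$ for all $A\in\mathcal K$. Every local minimizer is stationary.

**Multiscale estimator.** The inputs are bounds $\bar J\ge J$ and $R\ge\max\{1,\|A^*\|_2\}$. One may always take $R=\bar J$.

1. Let $\mathcal K_R=\{A\in\mathcal K:\|A\|_2\le R\}$ and $r_k=2^{1-k}R\sqrt n$ for $k\ge0$. Fix $A_0\in\mathcal K_R$ and maximal $r_k/(4\bar J)$-separated sets $\mathcal N_k\subset\mathcal K_R$.
2. For $k\ge0$, let $A_{k+1}$ minimize $g$ over $\{A\in\mathcal N_k:\|A-A_k\|_F\le2r_k\}$.
3. Return $\widetilde A=\lim_kA_k$.

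The sets in step 2 are finite and nonempty. The limit exists and satisfies $\|\widetilde A-A_k\|_F\le4r_k$.

### 2.3 Preliminaries

**Talagrand's functionals.** A sequence of subsets $\mathcal S_s\subset\mathcal S$ is admissible if $|\mathcal S_0|=1$ and $|\mathcal S_s|\le2^{2^s}$. Taking the infimum over such sequences, set
$$\gamma_\alpha(\mathcal S)=\inf\sup_{V\in\mathcal S}\sum_{s\ge0}2^{s/\alpha}\operatorname{dist}(V,\mathcal S_s).$$
We always use the spectral distance for $\gamma_1$ and the Frobenius distance for $\gamma_2$.

**Tangent cone.** For $B\in\mathcal K$, let $\mathcal T_B$ be the closed cone generated by $\mathcal K-B$, and let $\mathcal C_B=\{V\in\mathcal T_B:\|V\|_F=1\}$. Given $\delta\in(0,1)$, put
$$u=\log(4/\delta),\qquad w_B=\gamma_2(\mathcal C_B)+\sqrt u.$$

### 2.4 Main results

**Theorem 1.** *There are constants $c_1,c_2$ such that the following holds. Let $B\in\mathcal K$ and $\delta\in(0,1)$. Assume*
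$$N\ge c_1\Big(J^4w_B^2+J^2\min\big\{\gamma_1(\mathcal C_B),\ w_B\sqrt{\log n},\ w_B\sqrt{pT}\big\}\Big),\tag{2.1}$$
*and define*
$$\varepsilon_B=c_2J^2(1+\|A^*\|_2)\left(\frac{w_B}{\sqrt N}+\frac{\min\{\gamma_1(\mathcal C_B),\ w_B\sqrt{pn+\log n}\}}{N}\right).$$
*Then both of the following hold with probability at least $1-\delta$.*

*(a) The function $g$ attains its minimum on $\mathcal K$, and every stationary point satisfies*
$$\|\widehat A-A^*\|_F\le\varepsilon_B+4J\|A^*-B\|_F.$$

*(b) Let $A^{(0)}\in\mathcal K$ and $0<\mu\le J^{-2}$. The PGD iterates $A^{(k+1)}=\Pi_{\mathcal K}\big(A^{(k)}-\frac{\mu}{2N}\nabla g(A^{(k)})\big)$, where $\Pi_{\mathcal K}$ is the Frobenius projection, satisfy for all $k$*
$$\|A^{(k)}-A^*\|_F\le(1-\mu/2)^k\|A^{(0)}-A^*\|_F+\varepsilon_B+5J^2\|A^*-B\|_F.$$

**Remark 1.** Any one of the following implies (2.1):
$$T\gtrsim\frac{J^4w_B^2+J^2\gamma_1(\mathcal C_B)}{p^2},\qquad T\gtrsim\frac{J^4w_B^2+\log n}{p^2},\qquad T\gtrsim\frac{J^4w_B^2}{p^3}.$$
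For $\delta\le1/2$, the third follows from the hypothesis of [RTW]. Since $1+\|A^*\|_2\le J$, Theorem 1 then implies (1.2). The second term of $\varepsilon_B$ is dominated by the first as soon as $N\ge pn+\log n$.

The exponent in the third condition cannot be lowered.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Let $p\in(0,1)$, $d\ge1$ and $1/p\le T-1\le cd/p^3$. Then there are $n$ and a closed convex cone $\mathcal K\subset\mathbb R^{n\times n}$ with $\gamma_2^2(\mathcal C_0)\le d$ such that, for $A^*=0$, $Q=I$ and Gaussian noise,*
$$\mathbb P\Big(\inf_{\mathcal K}g=-\infty\Big)\ge1/2.$$

The multiscale estimator avoids this obstruction.

**Theorem 2.** *For all $n$, $T\ge2$, $p\in(0,1]$, $B\in\mathcal K$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\widetilde A-A^*\|_F\le C\bar J^2R\,\frac{\gamma_2(\mathcal C_B)+\sqrt{\log(4/\delta)}}{p\sqrt T}+5\|A^*-B\|_F.$$

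To describe the minimax rate, let $h(r)$ be the largest log-cardinality of an $r/4$-separated subset of $\mathcal K$ lying in a ball of radius $r$ centered in $\mathcal K$. Shrinking towards the center shows that $h$ is nonincreasing. Define
$$r_*=\sup\{r>0:Nr^2\le h(r)\}.$$

**Theorem 3.** *Let $\theta\in(0,1)$ and $q=(1-\theta^2)^{-1}$. Suppose that $\mathcal K\subset\{A:\|A\|_2\le\theta\}$ and that the noise is Gaussian. The following hold with constants depending only on $\theta$.*

*(a) If $pT\ge1$, then, with the infimum over all estimators,*
$$\inf_{\check A}\ \sup_{A^*\in\mathcal K,\ I\preceq Q\preceq qI}\mathbb E\|\check A-A^*\|_F^2\asymp r_*^2.$$

*(b) If $\mathcal K=-\mathcal K$ and $p^3T\ge\log(en)$, the same holds with $Q=I$ fixed and known.*

*In both cases $\widetilde A$ attains the rate.*

**Remark 2.** Some restriction is needed in (b), because the marginal variances are informative when $Q$ is known. For $n=1$, $Q=1$ and $\mathcal K=[1/4,1/2]$, inverting the empirical variance gives squared error $O(1/(pT))$.

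## 3 Proofs of main results

Define
$$M_0=ZZ^\top-(1-p)\operatorname{diag}(ZZ^\top),\qquad M_1=\widetilde ZZ^\top,\qquad E_j=M_j-\mathbb EM_j.$$
Let $\Sigma_t=\mathbb Ex_tx_t^\top$ and $\bar\Sigma=(T-1)^{-1}\sum_{t=1}^{T-1}\Sigma_t$. Then $I\preceq\bar\Sigma\preceq J^2I$, so the norm $\|V\|_\Sigma=\|V\bar\Sigma^{1/2}\|_F$ lies between $\|V\|_F$ and $J\|V\|_F$.

We have $\mathbb EM_0=N\bar\Sigma$ and $\mathbb EM_1=NA^*\bar\Sigma$. With $S=M_1-A^*M_0=E_1-A^*E_0$, expanding $g$ gives
$$g(A^*+V)-g(A^*)=\langle VM_0,V\rangle-2\langle S,V\rangle.\tag{3.1}$$

The main step compares $E_0$ and $E_1$ with a matrix that has no temporal dependence. Let $Y\in\mathbb R^{n\times(T-1)}$ have entries $\xi_{it}\zeta_{it}$, where the $\xi_{it}$ are Bernoulli$(p)$, the $\zeta_{it}$ are standard Gaussian, and all are independent. Let $Y'=(\xi'_{it}\zeta'_{it})$ be an independent copy, and put $W=YY'^\top$.

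**Lemma 1.** *For every seminorm $\phi$ on $\mathbb R^{n\times n}$, every $v\ge1$ and $j\in\{0,1\}$,*
$$\|\phi(E_j)\|_{L_v}\le CJ^2\|\phi(W)\|_{L_v}.$$

**Lemma 2.** *Let $\mathcal S$ be bounded, $v\ge1$ and $\omega=\gamma_2(\mathcal S)+\sqrt v\,d_F(\mathcal S)$. Then*
$$\Big\|\sup_{V\in\mathcal S}|\langle V,W\rangle|\Big\|_{L_v}\lesssim\omega\sqrt N+\min\Big\{\gamma_1(\mathcal S)+v\,d_2(\mathcal S),\ \omega\sqrt{pn+\log n+v}\Big\}.$$

**Lemma 3.** *Let $d_F(\mathcal S)\le1$, $v\ge1$, $\omega=\gamma_2(\mathcal S)+\sqrt v$ and $\ell=\min\{\log n,pT\}$. Then*
$$\Big\|\sup_{U,V\in\mathcal S}|\langle U^\top V,W\rangle|\Big\|_{L_v}\lesssim\omega\sqrt N+\omega^2+\min\{\gamma_1(\mathcal S),\ \omega\sqrt\ell\}.$$

The lemmas are proved in Appendices B–D. The known results (T1)–(T6) used below are stated in Appendix A.

### 3.1 Proof of Theorem 1

Apply Lemmas 1 and 3 to $\mathcal C_B$ with $v=u$. By (2.1), with probability at least $1-\delta/4$,
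$$|\langle UE_0,V\rangle|\le\tfrac N2\|U\|_F\|V\|_F\qquad\text{for all }U,V\in\mathcal T_B.\tag{3.2}$$
Next, $\langle S,V\rangle=\langle E_1,V\rangle-\langle E_0,A^{*\top}V\rangle$. Apply Lemmas 1 and 2 to $\mathcal C_B$ and to $A^{*\top}\mathcal C_B$. The radii and functionals of the second set are at most $\|A^*\|_2$ times those of the first. Since $u\le w_B^2\le N$, with probability at least $1-\delta/4$,
$$|\langle S,V\rangle|\le\tfrac N2\varepsilon_B\|V\|_F\qquad\text{for all }V\in\mathcal T_B.\tag{3.3}$$
Work on these two events, and put $\Delta^*=A^*-B\in\mathcal T_B$.

**Part (a).** By (3.2), $\langle VM_0,V\rangle\ge\frac N2\|V\|_\Sigma^2$ on $\mathcal T_B$. Hence $g$ is coercive on $\mathcal K$ and attains its minimum.

Let $\widehat A$ be stationary and put $\Delta=\widehat A-B$. By (3.1), stationarity tested at $B$ reads
$$\langle\Delta M_0,\Delta\rangle\le\langle\Delta^*M_0,\Delta\rangle+\langle S,\Delta\rangle.$$
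With (3.2) and (3.3), this gives
$$\tfrac12\|\Delta\|_\Sigma^2\le\tfrac32\|\Delta^*\|_\Sigma\|\Delta\|_\Sigma+\tfrac12\varepsilon_B\|\Delta\|_\Sigma.$$
Thus $\|\Delta\|_F\le3J\|\Delta^*\|_F+\varepsilon_B$, and the triangle inequality proves (a).

**Part (b).** Put $\Delta_k=A^{(k)}-B$. The variational inequality for the projection gives
$$\|\Delta_{k+1}\|_F^2\le\Big\langle\Delta_k(I-\mu\bar\Sigma)+\frac\mu N\big(\Delta^*M_0+S-\Delta_kE_0\big),\ \Delta_{k+1}\Big\rangle.$$
Since $\|I-\mu\bar\Sigma\|_2\le1-\mu$, inequalities (3.2) and (3.3) yield
$$\|\Delta_{k+1}\|_F\le(1-\tfrac\mu2)\|\Delta_k\|_F+\tfrac\mu2\big(3J^2\|\Delta^*\|_F+\varepsilon_B\big).$$
Iterate this bound. Recentering from $B$ to $A^*$ adds at most $2\|\Delta^*\|_F$. ∎

### 3.2 Proof of Proposition 1

Fix $p,T,d$, put $m=T-1$, and take $n$ large. Let $\beta=c_0\sqrt{d/\log n}\le1$ and
$$\mathcal K=\{e_1(a,b_2,\dots,b_n):\ \|b\|_1\le\beta a\}.$$
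On $\mathcal C_0$ we have $1-\beta\le a\le1$. With standard Gaussians $\zeta_j$, the Gaussian width of $\mathcal C_0$ is therefore at most
$$\mathbb E\big[\zeta_1+\beta|\zeta_1|+\beta\max_{j\ge2}|\zeta_j|\big]\lesssim c_0\sqrt d.$$
By (T1), $\gamma_2^2(\mathcal C_0)\le d$ for a small absolute $c_0$.

The rows $z_1,\dots,z_n\in\mathbb R^m$ of $Z$ are i.i.d. Since $pm\ge1$, Markov's inequality gives
$$\mathbb P(0<\|z_1\|_2^2\le10pm)\ge1-e^{-1}-0.1>0.53.$$

For a fixed unit vector $s$, we have $\mathbb P(\langle s,z_j\rangle\ge\sqrt{\log n})\ge p^mn^{-1/2-o(1)}$. Fix a finite $1/8$-net of the unit sphere of $\mathbb R^m$. With probability tending to one as $n\to\infty$, every net point has such an index $j\ge2$, and also $\max_j\|z_j\|_2\le2\sqrt{\log n}$. The support function of $\operatorname{conv}\{z_2,\dots,z_n\}$ is then at least $\frac12\sqrt{\log n}$ in every direction. So this hull contains the centered ball of that radius.

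For large $n$, both events hold with probability at least $1/2$. On them, if $c$ is small,
$$\|pz_1\|_2\le\sqrt{10cd}\le\tfrac12\beta\sqrt{\log n}.$$
Hence $\sum_{j\ge2}b_jz_j=-pz_1$ for some $b$ with $\|b\|_1\le\beta$. For $V=e_1(1,b)\in\mathcal K$,
$$\langle VM_0,V\rangle\le(1-p)^2\|z_1\|_2^2-(1-p)\|z_1\|_2^2<0.$$
Therefore $g(tV)\to-\infty$ as $t\to\infty$. ∎

### 3.3 Proof of Theorem 2

Put $\kappa=\bar J^2R$, and define the deterministic quantities
$$\mathcal F_k=\{A-A^*:A\in\mathcal N_k,\ \|A-A^*\|_F\le3r_k\},\qquad\omega_k=\gamma_2(\mathcal F_k)/r_k.$$

**Lemma 4.** *Suppose that $\omega_k\le\omega$ whenever $r_k\ge\rho_0$. Then, with probability at least $1-\delta$,*
$$\|\widetilde A-A^*\|_F\le5\rho,\qquad\text{where }\rho=\max\big\{\rho_0,\ C_0\kappa(\omega+\sqrt u)/\sqrt N\big\}.$$

*Proof.* By (3.1), $g(A^*+V)-g(A^*)=N\|V\|_\Sigma^2+f(V)$, where
$$f(V)=\langle\psi(V),E_0\rangle-2\langle V,E_1\rangle,\qquad\psi(V)=V^\top V+2A^{*\top}V.$$
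On the set $\{\|V\|_2\le2R\}\supset\mathcal F_k$, the map $\psi$ is $6R$-Lipschitz in Frobenius norm, vanishes at $0$, and satisfies $\|\psi(V)\|_2\le8R^2$.

By (T1), both $\mathcal F_k$ and $\psi(\mathcal F_k)$ have $\gamma_1\lesssim R^2\log|\mathcal F_k|$. Separation gives $\log|\mathcal F_k|\lesssim\bar J^2\omega_k^2$. Lemmas 1 and 2 now show that, for $v\ge1$, with probability at least $1-e^{-v}$,
$$\max_{\mathcal F_k}|f|\lesssim\kappa\sqrt N\,r_k(\omega_k+\sqrt v)+\kappa^2(\omega_k+\sqrt v)^2.$$
For each $k$ with $r_k\ge\rho$, take $v=ur_k^2/\rho^2$. If $C_0$ is large, this gives $\max_{\mathcal F_k}|f|\le Nr_k^2/16$. The total failure probability is at most $\sum_{j\ge0}e^{-u4^j}\le\delta$.

We have $\|A_0-A^*\|_F\le r_0$. Suppose that $\|A_k-A^*\|_F\le r_k$ and $r_k\ge\rho$. Choose $A'\in\mathcal N_k$ within $r_k/(4\bar J)$ of $A^*$. It is feasible at step $k$, and $\|A'-A^*\|_\Sigma\le r_k/4$. Both $A'-A^*$ and $A_{k+1}-A^*$ belong to $\mathcal F_k$. From $g(A_{k+1})\le g(A')$ we obtain
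$$\|A_{k+1}-A^*\|_F^2\le3r_k^2/16\le r_{k+1}^2.$$
At the first $k$ with $r_k<\rho$, we conclude that $\|\widetilde A-A^*\|_F\le4r_k+r_k\le5\rho$. ∎

If $r_k\ge\|A^*-B\|_F$, then $\mathcal F_k+A^*-B$ lies in $\{V\in\mathcal T_B:\|V\|_F\le4r_k\}$. For a standard Gaussian matrix $G$, this set has Gaussian width
$$4r_k\,\mathbb E\Big(\sup_{V\in\mathcal C_B}\langle G,V\rangle\Big)_+\lesssim r_k\big(\gamma_2(\mathcal C_B)+1\big).$$
Thus Lemma 4 applies with $\rho_0=\|A^*-B\|_F$ and $\omega\lesssim\gamma_2(\mathcal C_B)+1$. This proves Theorem 2. ∎

### 3.4 Proof of Theorem 3

Constants in this proof depend on $\theta$.

**Upper bound.** Take $R=1$ and $\bar J=\sqrt q/(1-\theta)$. The part of $\mathcal K$ in a ball of radius $r$ centered in $\mathcal K$ is covered by $e^{h(r)}$ balls of radius $r/4$ centered in $\mathcal K$. Iterate this from radius $3r_k$ until the radius is at most $r_k/(8\bar J)$. Each final ball contains at most one point of $\mathcal N_k$, so
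$$\omega_k^2\lesssim\log|\mathcal F_k|\lesssim h(r_k/(8\bar J)).$$
For $r_k\ge16\bar Jr_*$, the right side is at most $h(2r_*)\le4Nr_*^2$. Lemma 4 gives $\|\widetilde A-A^*\|_F\lesssim r_*+\sqrt{u/N}$ with probability at least $1-\delta$.

The error is also at most $D=\operatorname{diam}\mathcal K$. Integrating the tail bounds the risk by $C(r_*^2+\min\{1/N,D^2\})$. For $r\le D$, the set $\mathcal K$ contains a segment of length $r$, so $h(r)\ge\log2$. Hence $\min\{1/N,D^2\}\lesssim r_*^2$.

**A divergence bound.** Let $\mathsf D$ be the $T\times T$ lower shift matrix. The stacked states have covariance
$$\Omega=(I-\mathsf D\otimes A)^{-1}(I\otimes Q)(I-\mathsf D\otimes A)^{-\top}\succeq I/4.$$
For two parameter pairs, the resolvent identity gives
$$\|\Omega-\Omega'\|_F\lesssim\sqrt T\,(\|A-A'\|_F+\|Q-Q'\|_F).$$
Two centered Gaussians with covariances $K,K'\succeq I/4$ have symmetrized divergence
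$$\tfrac12\operatorname{Tr}\big[K'^{-1}(K-K')K^{-1}(K-K')\big]\le8\|K-K'\|_F^2.$$
Apply this given the masks. An off-diagonal entry of $\Omega$ is retained with probability $p^2$, and a diagonal entry with probability $p$. The laws of the data therefore satisfy
$$\mathrm{KL}\lesssim N\big(\|A-A'\|_F^2+\|Q-Q'\|_F^2\big)+p\sum_{t=1}^T\|\operatorname{diag}(\Sigma_t-\Sigma_t')\|_F^2.\tag{3.4}$$
We will choose hypotheses that make the last sum small. We use $p\le2N$, which holds in both (a) and (b), and the telescoping bound
$$\|A^k(A^k)^\top-A'^k(A'^k)^\top\|_F\le2k\theta^{2k-1}\|A-A'\|_F.\tag{3.5}$$

Choose $r\in[r_*/2,r_*]$ with $h(r)\ge Nr^2$, and put $s=\epsilon r$ for a small constant $\epsilon$. There is an $s/4$-separated set $\mathcal P\subset\mathcal K$, within distance $s$ of some $A^\circ\in\mathcal K$, with $\log|\mathcal P|\ge Nr^2>0$.

**Lower bound in (a).** Pair each $A\in\mathcal P$ with $Q=q(I-AA^\top)$. Then $I\preceq Q\preceq qI$ and $\Sigma_t=q(I-A^t(A^t)^\top)$. By (3.4) and (3.5), all pairwise divergences are at most
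$$CNs^2\le C\epsilon^2\log|\mathcal P|.$$
For small $\epsilon$, (T6) shows that the risk is at least $cs^2\gtrsim r_*^2$.

**Lower bound in (b).** Replace $\mathcal P$ by $(\mathcal P-A^\circ)/2$, which lies in $\mathcal K$ by symmetry. It is $s/8$-separated, and its elements have Frobenius norm at most $s$.

Let $\sigma(A)\in\mathbb R^n$ be the diagonal of $\sum_{k\ge1}A^k(A^k)^\top$. This vector is nonnegative, with $\ell_1$ norm at most $b=qs^2$. We cover such vectors by Maurey's sampling argument. Each is the mean of a distribution on $\{0,be_1,\dots,be_n\}$, so it is within Euclidean distance $b/\sqrt j$ of an average of $j$ of these points.

We want a cover of radius $\sqrt p\,s$. If $b\le\sqrt p\,s$, one ball suffices. Otherwise take $j=\lceil b^2/(ps^2)\rceil$. In both cases the log-cardinality of the cover is at most
$$2q^2s^2\log(n+1)/p\le4q^2\epsilon^2Nr^2\le\tfrac12\log|\mathcal P|,$$
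where we used $p^3T\ge\log(en)$. By pigeonhole, there is $\mathcal P'\subset\mathcal P$ with $|\mathcal P'|\ge|\mathcal P|^{1/2}>1$ on which $\|\sigma(A)-\sigma(A')\|_2\le2\sqrt p\,s$.

Since $\Sigma_t=I+\sum_{1\le k<t}A^k(A^k)^\top$, inequality (3.5) gives, on $\mathcal P'$,
$$\|\operatorname{diag}(\Sigma_t-\Sigma_t')\|_F\le2\sqrt p\,s+4s\sum_{k\ge t}k\theta^{2k-1}.$$
The last term is square-summable in $t$. By (3.4), the pairwise divergences are at most $CNs^2\le2C\epsilon^2\log|\mathcal P'|$. Applying (T6) finishes the proof. ∎

## 4 Corollaries of main results

We revisit the three examples of [RTW]. In this section $n\ge2$, and $J,\bar J,R,\delta$ are treated as constants.

### 4.1 $d$-dimensional subspace

**Corollary 1.** *If $\mathcal K$ is a $d$-dimensional subspace and $T\gtrsim d/p^2$, then $\|\widehat A-A^*\|_F\lesssim\sqrt d/(p\sqrt T)$ with probability at least $1-\delta$.*

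*Proof.* Volumetric covering bounds give $\gamma_1(\mathcal C_{A^*})\lesssim d$ and $\gamma_2^2(\mathcal C_{A^*})\lesssim d$. Apply Theorem 1 with $B=A^*$. ∎

The bound in [RTW] is $\sqrt d/(p^2\sqrt T)$ and requires $T\gtrsim d/p^4$. For the intersection of $\mathcal K$ with $\{\|A\|_2\le\theta\}$, a volume argument gives $r_*\asymp\sqrt{d/N}$ when $d\le N$. By Theorem 3(b), Corollary 1 is therefore optimal for every subspace once $p^3T\ge\log(en)$.

### 4.2 Bi-isotonic regression

Let $\mathcal K$ consist of the matrices with nondecreasing rows and columns. Suppose $A^*$ is constant on each part of a partition into $k$ rectangles, and put $D=k\log^8n$.

**Corollary 2.** *Each of the following holds with probability at least $1-\delta$, the first if $T\gtrsim D/p^2$ and the second for all $T\ge2$:*
$$\|\widehat A-A^*\|_F\lesssim\frac{\sqrt D}{p\sqrt T}\Big(1+\sqrt{\frac n{pT}}\Big),\qquad\|\widetilde A-A^*\|_F\lesssim\frac{\sqrt D}{p\sqrt T}.$$

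*Proof.* We have $\gamma_2^2(\mathcal C_{A^*})\lesssim D$ by [RTW, Lemma 2], which rests on [CGS]. Apply Theorem 1, with the second condition of Remark 1, and Theorem 2. ∎

The bound in [RTW] is $\sqrt D\,p^{-2}(T^{-1/2}+n^{3/4}/T)$ and requires $T\gtrsim D/p^4$.

### 4.3 Lipschitz regression

Let $\mathcal K=\{A:|A_{i,j}-A_{i,j+1}|\le\Lambda/T\text{ for all }i,j\}$, where $\Lambda>0$.

**Corollary 3.** *If*
$$\rho=\frac{\sqrt{n\log n}}{p\sqrt T}+\frac{n(\Lambda\log n)^{1/3}}{(pT)^{2/3}}$$
*is below a small constant, then $\|\widehat A-A^*\|_F\lesssim\rho$ with probability at least $1-\delta$.*

*Proof.* Put $a=\sqrt{n\log n/N}$ and $b=n^2\Lambda/T$. For each integer $l\ge1$, there is $B\in\mathcal K$ with $\|A^*-B\|_F\le2b/l$ and $\gamma_2^2(\mathcal C_B)\lesssim nl\log n$. This is [TE, Lemma 4 and the proof of Corollary 4]; for $l\ge n$, take $B=A^*$.

The choice $l=\lceil(b/a)^{2/3}\rceil$ gives $a\sqrt l+b/l\lesssim\rho$. Since $\rho$ is small, $N\ge Cnl\log n$ for a large $C$. This implies both (2.1) and $pn+\log n\le N$. Apply Theorem 1. ∎

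## Appendix A. Technical tools

**(T1) Gaussian processes [Ta].** For a standard Gaussian matrix $G$ and $v\ge1$,
$$\mathbb E\sup_{V\in\mathcal S}\langle G,V\rangle\asymp\gamma_2(\mathcal S),\qquad\Big\|\sup_{V\in\mathcal S}|\langle G,V\rangle|\Big\|_{L_v}\lesssim\gamma_2(\mathcal S)+\sqrt v\,d_F(\mathcal S).$$
A $K$-Lipschitz map multiplies $\gamma_\alpha$ by at most $K$. A finite set satisfies $\gamma_2\lesssim d_F\sqrt{\log|\mathcal S|}$ and $\gamma_1\lesssim d_2\log|\mathcal S|$. If it is $r$-separated, then $r\sqrt{\log|\mathcal S|}\lesssim\gamma_2$.

**(T2) Sparse Hanson–Wright [Z19, Theorem 1.1].** Let $z$ have i.i.d. entries distributed as those of $Y$, and let $H$ have zero diagonal. For $t>0$,
$$\mathbb P\big(|z^\top Hz|>C(p\sqrt t\,\|H\|_F+t\|H\|_2)\big)\le2e^{-t}.$$

**(T3) Mixed-tail chaining [D, Theorem 3.5].** Let $X_V$ be linear in $V$, with $\mathbb P(|X_V|>a\sqrt t\|V\|_F+bt\|V\|_2)\le2e^{-t}$ for all $V$ and $t>0$. For $v\ge1$,
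$$\Big\|\sup_{V\in\mathcal S}|X_V|\Big\|_{L_v}\lesssim a\big(\gamma_2(\mathcal S)+\sqrt v\,d_F(\mathcal S)\big)+b\big(\gamma_1(\mathcal S)+v\,d_2(\mathcal S)\big).$$

**(T4) Patterned Gaussian matrices [BvH, Theorem 3.1].** Let $K$ have $n$ rows, with independent standard Gaussian entries on a fixed support and zeros elsewhere. If each row and column has at most $\nu$ support positions, then $\mathbb E\|K\|_2\lesssim\sqrt\nu+\sqrt{\log n}$.

**(T5) Symmetrization and contraction [LT, Lemmas 6.3 and 4.6].** Let $a$ have independent centered entries and $b$ independent symmetric entries. Suppose $\mathbb P(|a_i|>Kt)\le K\,\mathbb P(|b_i|>t)$ for all $i$ and $t>0$, where $K\ge1$. Then $\|\phi(a)\|_{L_v}\le2K^2\|\phi(b)\|_{L_v}$ for every seminorm $\phi$ and $v\ge1$.

**(T6) Birgé's lemma [M, Corollary 2.18].** If $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log m$, then every test among them errs with probability at least $0.15$ under one of them.

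## Appendix B. Proof of Lemma 1

Write $X\prec X'$ if $\|\phi(X)\|_{L_v}\le C\|\phi(X')\|_{L_v}$ for all seminorms $\phi$ and all $v\ge1$. This relation is preserved when the same linear map is applied to both sides, including an independent random one. By Jensen's inequality, any conditional expectation of $X$ is $\prec X$.

Stack the states as $x=\Gamma\eta\in\mathbb R^{nT}$. The $(t,s)$ block of $\Gamma$ is $(A^*)^{t-s}Q^{1/2}$ for $t\ge s$ and zero otherwise, so $\|\Gamma\|_2\le J$. Put $\Omega=\Gamma\Gamma^\top$.

Let $P$ be the stacked mask and $P'$ a copy of it. Let $\zeta,\zeta'$ be standard Gaussian vectors, and let $D$ be a diagonal matrix of random signs. All of these are independent of each other and of $\eta$. With $y=Px$, we will prove
$$H:=yy^\top-(1-p)\operatorname{diag}(yy^\top)-p^2\Omega\ \prec\ J^2\,\Xi,\qquad\text{where }\Xi=P\zeta\zeta'^\top P'.\tag{B.1}$$
This implies the lemma. Indeed, summing the $(t+j,t)$ blocks over $t<T$ maps $H$ to $E_j$, and maps $\Xi$ to a matrix distributed as $W$.

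Let $\Pi_I$ be the coordinate projection onto $I\subset[nT]$. Averaging over a uniformly random $I$, every matrix $X$ satisfies
$$X=\operatorname{diag}X+4\,\mathbb E_I[\Pi_IX\Pi_{I^c}].\tag{B.2}$$
If $a,b$ are independent vectors with independent symmetric entries, then for each fixed $I$,
$$\Pi_Iab^\top\Pi_{I^c}\prec ab^\top,\qquad\operatorname{diag}(ab^\top)=\mathbb E_D[Dab^\top D]\prec ab^\top.\tag{B.3}$$
The first relation follows by integrating out the unused coordinates.

**Step 1: $\eta\eta^\top-I\prec\zeta\zeta'^\top$.** By (T5), $\eta\prec\zeta$. Since $\mathbb P(|\zeta_i\zeta_i'|>t)\ge ce^{-2t}$, (T5) also gives $(\eta_i^2-1)_i\prec(\zeta_i\zeta_i')_i$. This handles the diagonal.

For each $I$, the matrix $\Pi_I\eta\eta^\top\Pi_{I^c}$ has the law of $\Pi_I\eta\eta'^\top\Pi_{I^c}$, where $\eta'$ is an independent copy of $\eta$. It is therefore $\prec\Pi_I\zeta\zeta'^\top\Pi_{I^c}$. Now apply (B.2) and (B.3).

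**Step 2: independent masks.** We show that $H':=Pxx^\top P'-p^2\Omega\prec J^2\Xi$. Decompose
$$H'=P\Gamma(\eta\eta^\top-I)\Gamma^\top P'+(P-pI)\Omega P'+p\,\Omega(P'-pI).$$

Since $\Omega\preceq J^2I$, the vector $J\zeta$ has the law of $\Gamma\zeta$ plus an independent centered Gaussian vector. Thus $\Gamma\zeta\prec J\zeta$. By Step 1, the first term is $\prec P\Gamma\zeta(\Gamma\zeta')^\top P'\prec J^2\Xi$.

By symmetrization, the second term is $\prec DP\Omega P'$. Define
$$a_i=\sqrt{\pi/2}\,\|\Omega e_i\|_2\operatorname{sign}\langle\Omega e_i,\zeta'\rangle.$$
The classical identity $\mathbb E[\operatorname{sign}\langle s,\zeta'\rangle\,\zeta']=\sqrt{2/\pi}\,s/\|s\|_2$ gives $\mathbb E[a\zeta'^\top]=\Omega$. Hence
$$DP\Omega P'\prec P(Da)\zeta'^\top P'\prec J^2\Xi.$$
The last relation is (T5), applied given $(\zeta',P,P')$. Under this conditioning, $Da$ has independent symmetric entries bounded by $\sqrt{\pi/2}\,J^2$.

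The third term equals $\mathbb E_P[P\Omega(P'-pI)]$. The matrix inside has the law of the transpose of the second term, and $\Xi^\top$ has the law of $\Xi$. So the third term is also $\prec J^2\Xi$.

**Step 3: one mask.** For each $I$, the matrices $\Pi_IH\Pi_{I^c}$ and $\Pi_IH'\Pi_{I^c}$ have the same law. On the diagonal, the bias correction gives exactly
$$H_{ii}=pP_{ii}x_i^2-p^2\Omega_{ii}=\mathbb E_{P'}H'_{ii}.$$
Step 2, (B.2) and (B.3) now prove (B.1). ∎

## Appendix C. Proof of Lemma 2

**First bound.** Let $Y_t,Y_t'$ be the columns of $Y,Y'$. Then $\langle V,W\rangle=\sum_tY_t^\top VY_t'$ is a quadratic form in $(Y,Y')$. Its matrix has zero diagonal, Frobenius norm $\sqrt{T-1}\,\|V\|_F$ and spectral norm $\|V\|_2$. By (T2), (T3) applies with $a=C\sqrt N$ and $b=C$.

**Second bound.** Condition on $\xi$ and $Y'$. The rows of $W$ are then independent centered Gaussian vectors with covariances $K_iK_i^\top$, where
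$$K_i=(\xi_{it}\xi'_{jt}\zeta'_{jt})_{j,t}.$$
Put $\sigma=\max_i\|K_i\|_2$. Adding a conditionally independent centered Gaussian matrix to $W$ produces $\sigma G$, where $G$ is standard Gaussian and independent of $\sigma$. By Jensen's inequality and (T1),
$$\Big\|\sup_{V\in\mathcal S}|\langle V,W\rangle|\Big\|_{L_v}\lesssim\omega\,\|\sigma\|_{L_v}.$$

Let $\nu$ be the largest number of support positions in a row or column of any $K_i$, and put $b=N+pn$. For positive integers $k\ge e^2b$, a union bound over rows and columns gives
$$\mathbb P(\nu\ge k)\le n^2\frac{N^k}{k!}+n(T-1)p\,\frac{(pn)^k}{k!}\le2n^2\frac{b^k}{k!}\le2n^2e^{-k}.$$
Here we used $n(T-1)p\,(pn)^k=n^2N(pn)^{k-1}$. Hence $\|\nu\|_{L_v}\lesssim b+\log n+v$.

Given the masks, each $\|K_i\|_2$ is a $1$-Lipschitz function of $\zeta'$. By (T4), Gaussian concentration and a union bound over $i$, we have $\sigma\lesssim\sqrt{\nu+\log n+t}$ with probability at least $1-e^{-t}$. Therefore $\|\sigma\|_{L_v}\lesssim\sqrt{N+pn+\log n+v}$. ∎

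## Appendix D. Proof of Lemma 3

**The bound with $\gamma_1$.** For $U,U',V,V'\in\mathcal S$, in either the spectral or the Frobenius norm,
$$\|U^\top V-U'^\top V'\|\le\|U-U'\|+\|V-V'\|.$$
Products of admissible sets, shifted by one level, show that $\gamma_\alpha(\{U^\top V:U,V\in\mathcal S\})\lesssim\gamma_\alpha(\mathcal S)$. This product set has both radii at most one, so Lemma 2 gives the claim.

**The bound with $\ell$.** Put $F(U,V)=\langle U^\top V,W\rangle=\langle UY,VY'\rangle$, and define the random seminorms
$$\tau(U)=\max_j\Big(\sum_t\xi'_{jt}\|UY_t\|_2^2\Big)^{1/2},\qquad\tau'(V)=\max_j\Big(\sum_t\xi_{jt}\|VY'_t\|_2^2\Big)^{1/2}.$$
Given $(\xi,Y')$, the variable $F(U,V)=\sum_{j,t}\xi_{jt}\zeta_{jt}\langle Ue_j,VY_t'\rangle$ is centered Gaussian, with variance at most $\|U\|_F^2\,\tau'(V)^2$. The same holds with the two sides exchanged. Hence, for $z>0$,
$$\mathbb P\Big(|F(U,V)|>\sqrt{2z}\,\min\{\|U\|_F\tau'(V),\ \tau(U)\|V\|_F\}\Big)\le4e^{-z}.\tag{D.1}$$

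For a unit vector $a$, the variable $\langle a,Y_t\rangle$ is Gaussian given the mask. Its variance $\lambda$ lies in $[0,1]$ and has mean $p$. Thus
$$\mathbb Ee^{\langle a,Y_t\rangle^2/4}=\mathbb E(1-\lambda/2)^{-1/2}\le1+p.$$
If $\|U\|_F=1$, then $\|UY_t\|_2^2$ is a convex combination of such squares. It follows that
$$\mathbb Ee^{\|UY_t\|_2^2/4}\le1+p,\qquad\mathbb Ee^{\xi'_{jt}\|UY_t\|_2^2/4}\le1+p^2.$$
Summing over $j$ gives $\mathbb Ee^{\tau(U)^2/4}\le ne^N$. Dropping the factors $\xi'_{jt}$ instead gives the bound $e^{pT}$. So for every fixed $U$,
$$\mathbb P\big(\tau(U)>2\sqrt{N+\ell+z}\,\|U\|_F\big)\le e^{-z},\tag{D.2}$$
and likewise for $\tau'$.

Take a nearly optimal admissible sequence $(\mathcal S_s)$ for $\gamma_2(\mathcal S)$. Let $U_s$ be a point of $\mathcal S_s$ nearest to $U\in\mathcal S$. Then $U_s\to U$ and $\sum_{s\ge1}2^{s/2}\|U_s-U_{s-1}\|_F\lesssim\gamma_2(\mathcal S)$.

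Fix $z\ge1$. Let $s_0\le s_1$ be the least positive integers with $2^{s_0}\ge z$ and $2^{s_1}\ge N+\ell+z$. At each level $s\ge s_0$, apply (D.1) and (D.2) with parameter $2^{s+2}$ to all elements and pairs from
$$\mathcal S_s\cup\mathcal S_{s-1}\cup(\mathcal S_s-\mathcal S_{s-1}).$$
There are at most $9\cdot2^{2^{s+2}}$ pairs. So all these bounds hold together with probability at least $1-Ce^{-z}$.

On this event, every $U\in\mathcal S$ satisfies
$$\tau(U)\le\tau(U_{s_1})+\sum_{s>s_1}\tau(U_s-U_{s-1})\lesssim\sqrt{N+\ell+z}+\gamma_2(\mathcal S)=:b,$$
and the same holds for $\tau'$. Now write
$$F(U,V)=F(U_{s_0},V_{s_0})+\sum_{s>s_0}\big[F(U_s-U_{s-1},V_s)+F(U_{s-1},V_s-V_{s-1})\big].$$
By (D.1), the first term is $O(b\sqrt z)$. The $s$-th summand is at most
$$Cb\,2^{s/2}\big(\|U_s-U_{s-1}\|_F+\|V_s-V_{s-1}\|_F\big)$$
in absolute value. Hence $\sup_{U,V\in\mathcal S}|F(U,V)|\lesssim b\,(\sqrt z+\gamma_2(\mathcal S))$. Integrating this tail bound in $z$ shows that the $L_v$ norm is $O\big(\omega\sqrt{N+\ell}+\omega^2\big)$. ∎
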